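# The two exponents of the perceptron algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a system of linear inequalities with margin $\rho$, the classical perceptron algorithm needs at most $1/\rho^2$ iterations, and the smooth perceptron algorithm of Soheili and Peña needs $\mathcal O(\sqrt{\log n}/\rho)$. This suggests that the second count behaves like the square root of the first. We determine both counts for almost every system in a fixed dimension $m\ge3$ as its margin tends to zero. The smooth count is asymptotic to an explicit constant times $1/\rho$. The classical count has exponent either $2$ or $2-2/m$. Only the latter occurs when $m=3$, and both occur with positive probability when $m\ge4$.

**Key words:** perceptron algorithm, smoothing, piecewise translation, Diophantine approximation

## 1 Introduction

Rosenblatt's perceptron algorithm [15] takes a matrix $A=[a_1\ \cdots\ a_n]\in\mathbb R^{m\times n}$ with unit columns and looks for a solution to

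$$A^{\mathrm T}y>0. \tag{1}$$

Its analysis is governed by the margin

$$\rho(A):=\max_{\|y\|=1}\min_i a_i^{\mathrm T}y .$$

When (1) is feasible, the number $X$ of iterations is at most $1/\rho(A)^2$, by the theorem of Block [4] and Novikoff [13]. Soheili and Peña [16] designed a smooth version whose number $Y$ of iterations is $\mathcal O(\sqrt{\log n}/\rho(A))$. They also fitted the model $Y=cX^\beta$ to random instances, expecting $\beta=1/2$. In dimension ten their confidence interval for $\beta$ is $[0.5462,0.5732]$, which excludes $1/2$.

We ask what $\beta$ really is. Our main result (Theorem 1) is that on generic instances of vanishing margin, $\log Y/\log X$ converges and its limit is one of the two numbers

$$\frac12\qquad\text{and}\qquad\frac{m}{2m-2}.$$

In the second case the unmodified classical algorithm beats the Block–Novikoff bound by a power of the margin. For $m=10$ the second number is $0.5556$.

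Work following [16] has concentrated on worst-case guarantees. Ramdas and Peña [14] studied margin maximization by the normalized perceptron. Ji, Srebro and Telgarsky [9] and Wang et al. [18] related accelerated perceptrons to momentum methods. For general deterministic algorithms, the worst-case number of matrix-vector products is now known to be $\rho^{-2/3}$ up to logarithmic factors; see [10, 11]. Among probabilistic analyses, Blum and Dunagan [6] bound the margin of a perturbed instance and then apply the Block–Novikoff bound, while Baum [3] studies learning from a stream of examples. These results do not give matching upper and lower bounds for $X$ or $Y$ on a typical instance.

Our approach treats the termination of the classical algorithm as a recurrence problem. Orthogonally to the maximum-margin direction, the iterates stay bounded, as in the cycling theorem of Block and Levin [5]. They follow a piecewise translation that projects to a rotation of a torus, and the algorithm stops when this motion comes close enough to the origin. The same map occurs in error diffusion and in herding [8]. The torus rotation appears in the work of Adler et al. [1, 2], who showed for acute simplices that there is an absorbing fundamental domain. For general simplices with an ergodic rotation, Volk [17] showed that the attractor is reached in finite time and covers the torus a constant number of times. That leaves open which sheet an orbit occupies when the rotation returns. Our main technical step (Lemma 3) controls the sheet without any acuteness assumption.

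Section 2 states the results. Section 3 reduces the classical algorithm to a piecewise translation, and Section 4 proves the main theorem. Section 5 decides which exponents occur in each dimension. Section 6 treats random matrices and returns to the experiments of [16].

## 2 Iteration counts of the two algorithms

We first recall the algorithms. All constraints are tied at $y=0$, so we fix an arbitrary first index $j_0$.

**Classical Perceptron Algorithm**

> $y_0:=0$; $\ y_1:=a_{j_0}$;
>
> **for** $k=1,2,\dots$
>
> $\qquad j_k\in\operatorname{argmin}_i a_i^{\mathrm T}y_k$; $\ \ y_{k+1}:=y_k+a_{j_k}$;
>
> **end**

Let $\Delta_n$ be the standard simplex, and let $x_\mu(y)\in\Delta_n$ have entries proportional to $\exp(-a_i^{\mathrm T}y/\mu)$.

**Smooth Perceptron Algorithm**

> $y_0:=A\mathbf 1/n$; $\ \mu_0:=2$; $\ x_0:=x_{\mu_0}(y_0)$;
>
> **for** $k=0,1,\dots$
>
> $\qquad\theta_k:=2/(k+3)$; $\ \ \mu_{k+1}:=(1-\theta_k)\mu_k$;
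>
> $\qquad y_{k+1}:=(1-\theta_k)(y_k+\theta_kAx_k)+\theta_k^2Ax_{\mu_k}(y_k)$;
>
> $\qquad x_{k+1}:=(1-\theta_k)x_k+\theta_kx_{\mu_{k+1}}(y_{k+1})$;
>
> **end**

Thus $\mu_k=4/((k+1)(k+2))$. The preprint [16] sets $\mu_0=1$. We use $\mu_0=2$ because the proof of its Lemma 2 needs $(1-\theta_k)\mu_k\ge\theta_k^2$ for all $k$, which is equivalent to $\mu_0\ge2$.

We next separate the margin of an instance from its other parameters. Fix $n\ge m\ge3$ and put $d:=m-1$. A *shape* is a tuple $(b_1,\dots,b_n)$ of vectors in $\mathbb R^d$ such that

- $b_1,\dots,b_m$ are unit vectors whose convex hull has $0$ in its interior;
- $\|b_i\|<1$ for $i>m$.

Shapes form an open subset of a product $\mathcal M$ of spheres and open balls, and "almost every" refers to the product measure. Write $B:=[b_1\ \cdots\ b_m]$. Let $\lambda\in\Delta_m$ be the unique solution of $B\lambda=0$. Its entries are positive.

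For $0\le\rho<1$ put $s:=\sqrt{1-\rho^2}$, and let $A_\rho$ have the unit columns

$$a_i=(s\,b_i,\ h_i(\rho)),\qquad h_i(\rho):=\sqrt{1-s^2\|b_i\|^2}.$$

Let $z$ be the last coordinate vector. We have $h_i(\rho)=\rho$ for $i\le m$, $h_i(\rho)>\rho$ for $i>m$, and $\sum_{i\le m}\lambda_ia_i=\rho z$. Hence $\rho(A_\rho)=\rho$. Up to rotation and relabeling, the matrices $A_\rho$ with $\rho>0$ are exactly the feasible instances whose maximum-margin solution has $m$ linearly independent active constraints, all with positive multipliers, and no others. Section 6 shows that this is the typical situation at small margin.

Let $X(\rho)$ and $Y(\rho)$ be the first $k$ with $A_\rho^{\mathrm T}y_k>0$ for the classical and the smooth algorithm respectively. Unless stated otherwise, constants may depend on the shape and on $j_0$, but not on $\rho$.

**Theorem 1** *For almost every shape the following hold as $\rho\downarrow0$.*

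*(a) $\rho\,Y(\rho)\to2\sqrt D$, where*
$$D:=\sum_{i=1}^m\lambda_i\log\frac{\max_j\lambda_j}{\lambda_i}\in(0,\log m).$$

*(b) $\rho^2X(\rho)$ converges to a limit $\kappa\in[0,1]$. If $\kappa=0$, then there are $c,C>0$ such that for all small $\rho$*
$$\frac{c\,\rho^{-2+2/m}}{\log(1/\rho)}\ \le\ X(\rho)\ \le\ C\rho^{-2+2/m}\log^{m-1}(1/\rho).$$

*Consequently $\log Y(\rho)/\log X(\rho)$ tends to $1/2$ if $\kappa>0$, and to $m/(2m-2)$ if $\kappa=0$.*

We call a shape *slow* if $\kappa>0$ and *fast* if $\kappa=0$.

**Theorem 2** *If $m=3$, almost every shape is fast. If $m\ge4$, there is a nonempty open set in which almost every shape is fast, and another in which almost every shape is slow. These sets do not depend on $j_0$.*

## 3 Perceptron algorithm as a piecewise translation

For $u\in\mathbb Z^m$ write $|u|:=\sum_iu_i$, which may be negative. We work under the following genericity conditions.

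**Assumption 1**

*(i) Let $a_i,a_j$ be columns of $A_0$ with $i\ne j$. If $x\in\mathbb Z^n$ and $(a_i-a_j)^{\mathrm T}A_0x=0$, then $x\in\mathbb Z(e_i+e_j)$.*

*(ii) The numbers $\lambda_1,\dots,\lambda_m$ are linearly independent over $\mathbb Q$.*

*(iii) For each integer combination $\xi$ of $b_{m+1},\dots,b_n$, including $\xi=0$, we have $\|\xi+Bu\|\ge|u|^{-1/d}/\log|u|$ for all $u\in\mathbb Z^m$ with $|u|$ sufficiently large.*

*(iv) No iterate $y_k$ of the smooth algorithm on $A_0$ is a multiple of $z$.*

Applying (i) to two different pairs in $\{1,2,3\}$ shows that no nontrivial integer combination of $b_1,\dots,b_n$ vanishes.

**Lemma 1** *Almost every shape satisfies Assumption 1.*

**Proof:** The manifold $\mathcal M$ is connected, so a nonzero analytic function on it vanishes only on a null set. The expression in (i) equals
$$(x_i-x_j)(1-a_i^{\mathrm T}a_j)+\sum_{l\ne i,j}x_l(a_i-a_j)^{\mathrm T}a_l.$$
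Suppose $b_i\neq b_j$. If some $x_l$ in the sum is nonzero, the expression is nonconstant in $b_l$. Otherwise it vanishes only if $x_i=x_j$. This gives (i).

Each smooth iterate is analytic on $\mathcal M$ and is a convex combination of the columns. Its first coordinate is positive when this is true of every $b_i$. This gives (iv).

Next, the map $B\mapsto\lambda$ pulls null sets back to null sets. To see this, parametrize the pairs $(B,t)$, $t>0$, by the vectors $v_i=t\lambda_ib_i$, which range over the spanning $m$-tuples with zero sum. A linear relation with coefficients $c_i$ among the differentials of the functions $\|v_i\|=t\lambda_i$ forces all $c_ib_i$ to be equal. The $b_i$ are pairwise nonparallel, so all $c_i$ vanish. The map is therefore a submersion, and (ii) follows.

Finally, consider the event that $\|\xi+Bu\|<\delta$ for some $u$ with $|u|=k$. If $\xi=0$, it forces $(k\lambda_1,\dots,k\lambda_d)$ to lie within $C\delta$ of $\mathbb Z^d$, where $C$ depends on $B$. For each fixed $C$ this condition on $\lambda$ has measure $\mathcal O(\delta^d)$. If $\xi$ is a nontrivial combination, then for fixed $B$ it has a bounded density with bounded support. The points $Bu$ with $|u|=k$ form a coset of a fixed lattice, so the event again has measure $\mathcal O(\delta^d)$. Since $\sum_k1/(k\log^dk)<\infty$, the Borel–Cantelli lemma gives (iii). ■

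Define
$$g(w):=\max_{i\le m}\langle -b_i,w\rangle .$$
There is $r>0$ with $r\|w\|\le g(w)\le\|w\|$. Put $R:=1+1/r$. A sequence in $\mathbb R^d$ is *greedy* if each step has the form $w\mapsto w+b_j$ with $j\in\operatorname{argmin}_{i\le m}\langle b_i,w\rangle$. Such a step satisfies

$$\|w+b_j\|^2\le\|w\|^2-2r\|w\|+1. \tag{2}$$

So the squared norm drops by at least one whenever $\|w\|\ge1/r$, and every ball about $0$ of radius at least $R$ is invariant.

Let $L:=\{Bu:u\in\mathbb Z^m,\ |u|=0\}$. On the torus $\mathbb R^d/L$, every greedy step is the translation by $b_m=\sum_{i<m}\lambda_i(b_m-b_i)$. By (ii) and Kronecker's theorem, all orbits of this translation are dense. Compactness of the torus then gives:

**(K)** *For each nonempty open $O\subseteq\mathbb R^d$ there is $N$ such that, for all $w\in\mathbb R^d$ and $k\in\mathbb Z$, some $u\in\mathbb Z^m$ with $k\le|u|\le k+N$ satisfies $w+Bu\in O$.*

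Run the classical algorithm on $A_0$, where it never stops, and let $j_0,j_1,\dots$ be the indices it selects. Put
$$w_k:=\sum_{l<k}b_{j_l},\qquad t_k(\rho):=\sum_{l<k}h_{j_l}(\rho).$$

**Lemma 2** *We have $0<\|w_k\|\le R$ for $k\ge1$. There is $k_1$ such that $(w_k)_{k\ge k_1}$ is greedy without ties and, for all small $\rho>0$,*

$$X(\rho)=\min\{k\ge k_1:\ s^2g(w_k)<\rho\,t_k(\rho)\},\qquad \rho k\le t_k(\rho)\le\rho k+k_1. \tag{3}$$

**Proof:** On $A_0$ we have $\langle b_{j_k},w_k\rangle\le a_{j_k}^{\mathrm T}y_k\le-g(w_k)$. Hence (2) holds and $\|w_k\|\le R$. For $k\ge1$, $w_k$ is a nontrivial integer combination of the $b_i$, so it is nonzero.

Suppose two indices $i,j$ attain the minimum at a step $k\ge1$. By (i), $y_k=c(a_i+a_j)$ with $c>0$. Then $a_i^{\mathrm T}y_k=\|y_k\|^2/(2c)>0$, which is impossible. So there are no ties.

If $n=m$, the remaining assertions are immediate. Otherwise let $h:=\min_{i>m}h_i(0)>0$. An index $i>m$ can be selected only while $h\,t_k(0)\le R$, and it raises $t_k(0)$ by at least $h$. Therefore, from some time $k_0\ge1$ on, $j_k\le m$ and $t_k(0)$ equals a constant $t_*$.

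Choose an integer $k_1\ge k_0+2t_*/h$. For $k\ge k_1$, $i>m$ and $\rho\le h/2$,
$$(h_i(\rho)-\rho)\,t_k(\rho)\ge(h_i(0)-\rho)\big(t_*+(k-k_0)\rho\big)\ge h_i(0)t_*.$$
At the point $y=(sw_k,t_k(\rho))$, the columns of $A_\rho$ thus satisfy
$$(a_i-a_{j_k})^{\mathrm T}y\ge s^2\big(\langle b_i-b_{j_k},w_k\rangle+h_i(0)t_*\big)>0 .$$
Comparisons among the first $m$ columns do not depend on $\rho$. For the finitely many $k<k_1$, continuity shows that when $\rho$ is small the algorithm selects $j_k$ and does not stop.

By induction, the iterates on $A_\rho$ are $(sw_k,t_k(\rho))$ until termination. For $k\ge k_1$ their smallest constraint value is $-s^2g(w_k)+\rho t_k(\rho)$, which gives (3). ■

Thus the algorithm stops when one fixed orbit first enters a simplex of size about $\rho^2k$ around the origin.

## 4 Proof of the main theorem

We keep Assumption 1. The proof rests on one lemma for each algorithm. The first says that, along a subgroup of finite index, every return that is arithmetically possible does occur.

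**Lemma 3** *There are an integer $M\ge1$ and finitely many bounded open convex sets, called cells, with the following property. For all large $k$, the point $w_k$ lies in a cell $P$, and*
$$u\in M\mathbb Z^m,\quad|u|>0,\quad w_k+Bu\in P\quad\Longrightarrow\quad w_{k+|u|}=w_k+Bu .$$

For the smooth algorithm on $A_\rho$, run without stopping, put
$$\chi_k:=x_{\mu_k}(y_k),\qquad v_k:=(y_k-\rho z)/\mu_k.$$
We pad $\lambda$ with zeros so that it lies in $\Delta_n$.

**Lemma 4** *For each $\varepsilon>0$ there are $K$ and $\rho_0>0$ such that $\|\chi_k-\lambda\|_1\le\varepsilon$ and $\|v_{k+1}-v_k\|\le\varepsilon$ whenever $k\ge K$ and $0\le\rho\le\rho_0$.*

**Proof of Theorem 1:** (a) The number $a_i^{\mathrm T}y_k/\mu_k+\log\chi_{k,i}$ does not depend on $i$. Averaging it with the weights $\lambda$ and using $A_\rho\lambda=\rho z$ gives

$$\frac{\min_ia_i^{\mathrm T}y_k}{\mu_k}=\frac{\rho^2(k+1)(k+2)}4+\rho z^{\mathrm T}v_k-\sum_{i\le m}\lambda_i\log\frac{\max_j\chi_{k,j}}{\chi_{k,i}}. \tag{4}$$

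By (ii), $\lambda$ is not uniform, so $D>0$. Also $D$ is smaller than the entropy of $\lambda$, so $D<\log m$.

Fix $\delta>0$ and apply Lemma 4 with a sufficiently small $\varepsilon$. For $K\le k\le3\sqrt D/\rho$ and small $\rho$, the sum in (4) is within $\delta$ of $D$, and
$$\rho\|v_k\|\le\rho\|v_K\|+3\varepsilon\sqrt D\le\delta.$$
For $k<K$, the left side of (4) is negative at $\rho=0$ by (iv), and hence also for small $\rho$. Since $\delta$ is arbitrary, $\rho^2Y(\rho)^2/4\to D$.

(b) Define $\kappa:=\liminf_kg(w_k)$. Choose a cell $P$ containing a convergent subsequence of $(w_k)$ along which $g\to\kappa$. Fix a large $k_2$ with $w:=w_{k_2}\in P$. By (3) and $w_k\ne0$, we have $X(\rho)\to\infty$.

*Suppose $\kappa>0$.* Then $g(w_X)\ge\kappa-o(1)$, so (3) gives $\liminf\rho^2X\ge\kappa$. For $\varepsilon>0$, the open set $O:=P\cap\{g<\kappa+\varepsilon\}$ is nonempty. Apply (K) to $(O-w)/M$ and then use Lemma 3. This shows that $(w_k)$ visits $O$ with bounded gaps. Hence $X\le(\kappa+\varepsilon)/\rho^2+\mathcal O_\varepsilon(1)$, and $\rho^2X\to\kappa$. The Block–Novikoff bound gives $\kappa\le1$.

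*Suppose $\kappa=0$.* Then $0$ is in the closure of $P$. By convexity there is $p\in\mathbb R^d$ such that $P$ contains the closed ball with center $\tau p$ and radius $\tau$ for all small $\tau>0$. For large $Q$, consider the lattice
$$\mathcal L_Q:=\{(Q^{1/d}Bu,\ |u|/Q):u\in M\mathbb Z^m\}\subset\mathbb R^m .$$
Its determinant does not depend on $Q$.

Every nonzero vector of $\mathcal L_Q$ has length at least $c/\log Q$. To check this we may assume $|u|\ge0$. If $|u|\ge Q$, the last coordinate is at least $1$. If $|u|<Q$ is large, use (iii) with $\xi=0$. For the finitely many remaining values of $|u|$, the vectors $Bu$ are nonzero and lie in finitely many cosets of $L$.

By Minkowski's second theorem [7], the product of the $m$ successive minima is at most a constant times the determinant. The largest minimum is therefore $\mathcal O(\log^dQ)$. Consequently every point of $\mathbb R^m$ is within $\Gamma:=C\log^dQ$ of $\mathcal L_Q$.

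Put $\tau:=\Gamma Q^{-1/d}$ and approximate the point $(Q^{1/d}(\tau p-w),\,2\Gamma)$. We obtain $u\in M\mathbb Z^m$ with
$$\|w+Bu-\tau p\|\le\tau,\qquad\Gamma Q\le|u|\le3\Gamma Q .$$
By Lemma 3, at time $k=k_2+|u|$ we have
$$g(w_k)\le(\|p\|+1)\tau\le(\|p\|+1)Q^{-m/d}k .$$
Choose $Q$ so that $Q^{m/d}=(\|p\|+2)/\rho^2$. Then $g(w_k)<\rho^2k$, and (3) yields $X\le k_2+3\Gamma Q$. Since $2d/m=2-2/m$, this is the upper bound.

For the lower bound, note that for $k\ge k_1$ we have $w_k=\xi+Bu$, with a fixed $\xi$ as in (iii) and $k-k_1\le|u|\le k$. Thus (3) gives
$$c\,X^{-1/d}/\log X\le\rho^2X+k_1\rho .$$
By the upper bound, the left side is at least $\rho^{2/m+o(1)}$. As $m\ge3$, the term $k_1\rho$ is negligible. Hence $X^{m/d}\ge c'\rho^{-2}/\log(1/\rho)$, which implies the lower bound. ■

For the proof of Lemma 3, let $\mathcal H$ be the countable family of hyperplanes
$$\{w:\langle b_i-b_j,w-Bu\rangle=0\},\qquad 1\le i<j\le m,\quad u\in\mathbb Z^m.$$
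Call a point *regular* if it lies on none of them. Regular points are dense and are preserved by translations in $B\mathbb Z^m$. On regular points the greedy step is a well-defined map $T$. A *chamber* of a finite family of hyperplanes is a connected component of its complement.

**Proof of Lemma 3:** *Step 1: the attractor.* This step is a version of Volk's Theorems 2.1 and 2.4 in [17]. We prove it in the form we need.

Let $\Omega$ be the set of regular points of norm at most $R+1$. For regular $w$ put
$$c_N(w):=\#\big(T^N\Omega\cap(w+L)\big).$$
Then $c_{N+1}(w)\le c_N(w)$ and $c_{N+1}(w+b_m)\le c_N(w)$. Let $\ell$ be the minimum of $c_N(w)$ over all $N$ and $w$, attained at $N_0$ and $w^*$.

We claim that $c_{N_0}=\ell$ at all regular points near $w^*$. A small translation of the discrete coset $w^*-N_0b_m+L$ brings no new point into the closed ball of radius $R+1$. Near each of the finitely many points already there, $T^{N_0}$ is a translation. So the count cannot increase, which proves the claim.

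By (K) and the two monotonicity relations, there is $N$ such that $c_{N'}\equiv\ell$ for all $N'\ge N$. Set $\Lambda:=T^N\Omega$. Then $T\Lambda=\Lambda$, and $T$ maps each $\ell$-element set $\Lambda\cap(w+L)$ bijectively onto $\Lambda\cap(w+b_m+L)$. By (2), $\Lambda$ lies in the ball of radius $R$.

*Step 2: the cells.* Consider the hyperplanes of $\mathcal H$ with $u\ge0$ and $|u|\le N$. Let $w\in\Lambda$, and write $w=T^Nw^\circ$ with $w^\circ\in\Lambda$. Let $w'$ be a regular point in the same chamber as $w$, with $\|w'-w\|\le1$. Then $w^\circ+w'-w$ belongs to $\Omega$ and makes the same $N$ choices as $w^\circ$. So $w'\in\Lambda$. Since chambers are convex, $\Lambda$ consists of the regular points of certain chambers.

Refine the arrangement by adding its translates by all vectors of $L$ of norm at most $2R$. The *cells* are the refined chambers that meet $\Lambda$. On the regular points $w$ of a cell $P$, the set
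$$S:=\{\sigma\in L:w+\sigma\in\Lambda\}$$
is constant. It has $\ell$ elements and contains $0$.

*Step 3: the sheets are permuted rigidly.* Fix a cell $P$ and $v\in\mathbb Z^m$ with $q:=|v|>0$. For regular $\eta$ in the open convex set $U:=P\cap(P-Bv)$, Step 1 defines a permutation $\pi_\eta$ of $S$ by
$$T^q(\eta+\sigma)=\eta+Bv+\pi_\eta(\sigma).$$
We claim that $\pi_\eta$ does not depend on $\eta$.

Let $V:=S+\{Bx:x\in\mathbb Z^m,\ x\ge0,\ |x|\le q\}$. Cut $U$ by the finitely many hyperplanes $\{\eta:\langle b_i-b_j,\eta+\omega\rangle=0\}$ with $\omega\in V$. The permutation is constant on each chamber. It therefore suffices to compare regular points $\eta,\eta'$ in two chambers that share a facet in $U$.

Pick $\zeta\in U$ on that facet and on no other cutting hyperplane. Distinct edges of a simplex are not parallel, so the facet determines a single pair $\{i,j\}$. At the points $\zeta+\omega$, $\omega\in V$, only this pair can tie. All strict comparisons at $\zeta+\omega$ persist at $\eta+\omega$ and at $\eta'+\omega$.

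Call $\omega\in V$ *critical* if both $i$ and $j$ minimize $\langle b_l,\zeta+\omega\rangle$ over $l\le m$. If $\omega$ is not critical, the same index is selected at $\eta+\omega$ and at $\eta'+\omega$. Consider the $\ell$ paths
$$\omega_k(\sigma):=T^k(\eta+\sigma)-\eta\in V,\qquad0\le k\le q,\quad\sigma\in S.$$
We show that at most one of them contains a critical point.

Suppose $\omega=\omega_k(\sigma)$ and $\omega'=\omega_{k'}(\sigma')$ are critical, with $k\le k'$. Then $\omega'-\omega=Bu$ with $|u|=k'-k$ and $\langle b_i-b_j,Bu\rangle=0$. By (i),
$$\omega'=\omega+c(b_i+b_j),\qquad k'=k+2c$$
for an integer $c\ge0$. The set where $i$ and $j$ both minimize is convex, so it contains all the points $\zeta_a:=\zeta+\omega+a(b_i+b_j)$ with $0\le a\le c$.

Assume the path of $\sigma$ has reached $\omega+a(b_i+b_j)$ with $a<c$. It selects $i$ or $j$ there, say $i$. For every $l\ne j$,
$$\langle b_l-b_j,\zeta_a+b_i\rangle=\langle b_l-b_j,\zeta_{a+1}\rangle+1-\langle b_l,b_j\rangle>0 .$$
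So it selects $j$ next. By induction $\omega_{k'}(\sigma)=\omega'=\omega_{k'}(\sigma')$. Since $T$ is injective on $\Lambda$, we get $\sigma=\sigma'$.

Hence at least $\ell-1$ of the paths are unchanged when $\eta$ is replaced by $\eta'$. Two permutations of an $\ell$-element set that agree at $\ell-1$ elements are equal. This proves the claim, and we write $\pi$ for the common permutation.

*Step 4: returns.* Put $M:=\ell!$. Let $w\in P$ be regular, and let $u=Mv$ satisfy $|u|>0$ and $w+Bu\in P$. By convexity, $w+aBv\in U$ for $0\le a<M$. Applying Step 3 at these $M$ points gives

$$T^{|u|}w=w+Bu+\pi^M(0)=w+Bu. \tag{5}$$

It remains to pass to $(w_k)_{k\ge k_1}$, whose points need not be regular. If $w_k$ and $w_{k'}$ lie on the same hyperplane of $\mathcal H$, then (i) gives $w_{k'}-w_k=\frac{k'-k}2(b_i+b_j)$. The sequence is bounded and $b_i+b_j\ne0$, so each hyperplane contains only finitely many of its terms. Thus for large $k$ the point $w_k$ lies in a refined chamber.

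Because there are no ties, any finite initial part of $(w_k)_{k\ge k_1}$ has arbitrarily small translates that are orbit segments of $T$ in $\Omega$. For $k\ge k_1+N$ the translate of $w_k$ lies in $\Lambda$, so the chamber of $w_k$ is a cell $P$. As $P$ is open, applying (5) to a small enough translate gives the asserted implication. ■

The next proof writes the smooth algorithm as a momentum method, a viewpoint developed in [9, 18]. Subtracting $\rho z$ from the columns makes the estimate uniform in $\rho$.

**Proof of Lemma 4:** Let $\tilde A$ have the columns $\tilde a_i:=a_i-\rho z$, which have norm at most one. Define
$$G_k:=\tilde A\chi_k,\qquad q_k:=\frac{\theta_k}{\mu_k}\tilde Ax_k,\qquad\alpha_k:=\frac{k+2}{k+3}.$$
Substituting in the algorithm gives

$$v_{k+1}=v_k+q_k+\alpha_kG_k,\qquad q_k=\alpha_k(q_{k-1}+\alpha_{k-1}G_k). \tag{6}$$

Moreover $G_k=-\nabla f_k(v_k)$, where
$$f_k(v):=\log\sum_{i=1}^n\exp\Big(-\tilde a_i^{\mathrm T}v-\frac{\rho(h_i(\rho)-\rho)}{\mu_k}\Big).$$
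Each $f_k$ is convex and $1$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $f_{k+1}\le f_k$.

Let $H:=-\sum_{i\le m}\lambda_i\log\lambda_i$. We have $\tilde A\lambda=0$ and $h_i(\rho)=\rho$ for $i\le m$. Jensen's inequality and the definition of $\chi_k$ then give, respectively,

$$f_k\ge H,\qquad f_k(v_k)=-\sum_{i\le m}\lambda_i\log\chi_{k,i}. \tag{7}$$

For $k\ge1$ set
$$E_k:=f_k(v_k-q_{k-1})+\frac{\|q_{k-1}\|^2}{2\alpha_{k-1}}.$$
The descent inequality, convexity and (6) give
$$\begin{aligned}
f_{k+1}(v_{k+1}-q_k)&\le f_k(v_k)-\tfrac{\alpha_k}2\|G_k\|^2\\
&\le f_k(v_k-q_{k-1})-\langle G_k,q_{k-1}\rangle-\tfrac{\alpha_{k-1}}2\|G_k\|^2\\
&=E_k-\frac{\|q_k\|^2}{2\alpha_k^2\alpha_{k-1}}.
\end{aligned}$$
Since $\alpha_k\alpha_{k-1}=(k+1)/(k+3)$, it follows that

$$H\le E_{k+1}\le E_k-\frac{\|q_k\|^2}{k+1}. \tag{8}$$

Take $\rho=0$ first. By (8), $\sum_k\|q_k\|^2/(k+1)<\infty$. Hence $\|q_{k-1}\|+\|q_k\|\to0$ along a subsequence, and $G_k\to0$ along it by (6). The only $\chi\in\Delta_n$ with $A_0\chi=0$ is $\lambda$. So $\chi_k\to\lambda$ along the subsequence, and (7) gives $E_k\to H$ along it.

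Given $\delta\in(0,1)$, we can therefore choose $K$ with $E_K<H+\delta^2/2$ at $\rho=0$. By continuity this persists for small $\rho$, and by (8) it then holds for every $E_k$ with $k\ge K$. For these $k$ we obtain
$$\|q_{k-1}\|\le\delta,\qquad f_k(v_k)\le H+2\delta.$$
Now (6) gives $\|v_{k+1}-v_k\|\le5\delta$, while (7) and Pinsker's inequality give $\|\chi_k-\lambda\|_1\le2\sqrt\delta$. ■

## 5 Fast and slow shapes

By the proof of Theorem 1, a shape satisfying Assumption 1 is fast exactly when $(w_k)$ accumulates at the origin. A sufficient condition is the following strict form of the maximum principle of potential theory:

$$v\in\Delta_m,\quad v_l=0\quad\Longrightarrow\quad\langle b_l,Bv\rangle<\max_{i\le m}\langle b_i,Bv\rangle. \tag{9}$$

**Lemma 5** *Suppose $B$ satisfies (9) and Assumption 1(ii). There is $\gamma>0$ with the following property. For every nonempty open $O\subseteq\{\|w\|<\gamma\}$ and every $C$, there is $N$ such that each greedy sequence starting in $\{\|w\|\le C\}$ visits $O$ in fewer than $N$ steps.*

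**Proof:** By compactness, the gap in (9) is at least some $2\gamma>0$. Let $\|\zeta\|<\gamma$, and let $u\ne0$ be a nonnegative integer vector. At the point $\zeta-Bu$, every minimizing index then belongs to the support of $u$. By induction, every greedy sequence from $\zeta-Bu$ reaches $\zeta$ after $|u|$ steps.

If $\|w\|\le C$ and $w+Bu\in O$, then $u=|u|\lambda+\mathcal O(1)$. So $u\ge0$ once $|u|$ exceeds a constant. Property (K) supplies such a $u$ with $|u|$ bounded independently of $w$. ■

**Lemma 6** *For each $m\ge4$ there is a shape for which no bounded greedy sequence indexed by $\mathbb Z$ passes through $0$.*

**Proof of Theorem 2:** By Lemmas 1, 2 and 5, almost every shape satisfying (9) is fast.

Let $m=3$ and $\{i,j,l\}=\{1,2,3\}$, with $v_l=0$ and $v_i\ge v_j$. Then
$$Bv=(v_i-v_j)b_i+v_j(b_i+b_j).$$
Both $b_i$ and $b_j$ have positive inner product with $b_i+b_j$, so $B\lambda=0$ forces $\langle b_l,b_i+b_j\rangle<0$. Also $\langle b_i-b_l,b_i\rangle>0$. Thus $\langle b_i-b_l,Bv\rangle>0$, and (9) always holds.

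For any $m$, condition (9) holds when $b_1,\dots,b_m$ have pairwise negative inner products. In that case its left side is negative and its right side is nonnegative. This covers a neighborhood of the regular simplex.

Finally let $m\ge4$, and let $B^*$ come from Lemma 6. Suppose there are fast shapes satisfying Assumption 1 whose matrices $B$ converge to $B^*$. Their radii $R$ can be taken uniformly bounded. Each has arbitrarily long greedy segments within that radius, with middle term arbitrarily close to $0$. A diagonal argument gives a bounded two-sided greedy sequence for $B^*$ through $0$, a contradiction. Hence almost every shape with $B$ near $B^*$ is slow. ■

**Proof of Lemma 6:** Choose unit vectors $\bar b_1,\bar b_2,\bar b_3\in\mathbb R^2$ whose triangle contains $0$ in its interior, with rationally independent barycentric coordinates. Choose $\bar b_0$ outside this triangle with $\|\bar b_0\|<1$. Write points of $\mathbb R^d$ as $w=(p,t)\in\mathbb R^2\times\mathbb R^{m-3}$, and set
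$$b_i:=(\nu\bar b_i,-\varepsilon\mathbf 1)\quad(i\le3),\qquad b_{3+i}:=(\bar b_0,\eta e_i)\quad(i\le m-3).$$
Here $\nu,\eta>0$ make the vectors unit, and $\varepsilon>0$ is small enough that $\nu\ge1/2$. For small $\varepsilon$ these $m$ vectors span $\mathbb R^d$ and have a strictly positive linear dependence, so they extend to a shape. The constants $c,C,\delta,N$ below do not depend on $\varepsilon$.

Let $w_k=(p_k,t_k)$, $k\in\mathbb Z$, be a bounded greedy sequence. We first bound $p_k$ uniformly in $\varepsilon$. Write $t^-:=\min(t,0)$ componentwise, $w^-:=(p,t^-)$, and $W:=\sup_k\|w_k^-\|$. The two groups of vectors give, for a constant $c'>0$,
$$g(w)\ge c'\|p\|-\varepsilon m\|t^-\|_\infty,\qquad g(w)\ge\eta\|t^-\|_\infty-\|p\|.$$
Together these imply $g(w)\ge c\|w^-\|$ for small $\varepsilon$.

A bounded sequence uses every index in every sufficiently long time interval, because $\lambda>0$. Index $3+i$ is used only when the $i$-th coordinate of $t$ is at most $W/\eta$, and no other index raises that coordinate. So all coordinates of $t_k$ are at most $W/\eta+1$ at all times. The selected vector $b_j$ therefore satisfies
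$$\langle b_j,w_k^-\rangle\le-c\|w_k^-\|+\varepsilon m(W/\eta+1).$$

Since $\|w^-\|$ is the distance from $w$ to $\{0\}\times\mathbb R_+^{m-3}$, we have $\|w_{k+1}^-\|\le\|w_k^-+b_j\|$. Thus $\|w_k^-\|^2$ drops by at least one whenever
$$\|w_k^-\|\ge W_0:=\big(1+\varepsilon m(W/\eta+1)\big)/c.$$
The sequence is bounded in the past, so $W\le W_0+1$. For small $\varepsilon$ this gives $W\le C$.

Next separate $\bar b_0$ from the triangle. This yields $\delta>0$ and a nonempty open set $O\subset\mathbb R^2$, as close to $0$ as Lemma 5 requires for the triangle, such that
$$\langle\bar b_0,\zeta\rangle<\min_{1\le i\le3}\langle\bar b_i,\zeta\rangle-\delta\qquad(\zeta\in O).$$
Put $\tau_k:=\mathbf 1^{\mathrm T}t_k$. If $\tau_k\le\delta/4$ and $p_k=\nu\zeta$ with $\zeta\in O$, then
$$\min_{3<i\le m}\langle b_i,w_k\rangle<\nu\min_{1\le i\le3}\langle\bar b_i,\zeta\rangle-\frac\delta4\le\min_{1\le i\le3}\langle b_i,w_k\rangle .$$
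So an index larger than $3$ is selected at time $k$.

While only the indices $1,2,3$ are used, $\tau_k$ decreases and $p_k/\nu$ is a greedy sequence for the triangle. The triangle satisfies (9), as shown above. By Lemma 5 there is $N$ such that, whenever $\tau_k\le\delta/4$, one of the next $N$ steps uses an index larger than $3$. Such a step raises $\tau$ by $\eta$, and no step lowers it by more than $m\varepsilon$. Taking $Nm\varepsilon\le\min(\eta/2,\delta/4)$, we conclude that
$$\tau_k\le\delta/4\quad\Longrightarrow\quad\tau_{k+N}\ge\tau_k+\eta/2 .$$

If $\tau_k\le0$, then $\tau_{k-N}\le Nm\varepsilon\le\delta/4$, and so $\tau_{k-N}\le\tau_k-\eta/2$. Repeating this backwards contradicts boundedness. Hence $\tau_k>0$, and in particular $w_k\ne0$, for all $k$. ■

## 6 Random instances and numerical evidence

The two theorems determine the exponent for random matrices of small margin.

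**Corollary 1** *Fix $n\ge m\ge3$. Let the columns of $A$ be independent and uniform on the unit sphere, and condition on $0<\rho(A)\le\varepsilon$. As $\varepsilon\downarrow0$, the ratio $\log Y/\log X$ converges in distribution to a law supported on $\{1/2,\ m/(2m-2)\}$. For $m=3$ the limit is the constant $3/4$. For $m\ge4$ both values have positive probability.*

**Proof:** For a feasible instance, $\rho=\rho(A)$ is the norm of the point of the convex hull of the columns nearest to $0$. Suppose $\rho\le\varepsilon$ and this point is a convex combination of $m-1$ columns. Then one of these columns is within $m\varepsilon$ of the span of the other $m-2$, an event of probability $\mathcal O(\varepsilon^2)$. Otherwise, almost surely, $A$ equals some $A_\rho$ after rotation and relabeling. Choose the frame and the relabeling uniformly among the admissible ones. The first index $j_0$ is then uniform and independent of $\rho$ and the shape.

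By the spherical Blaschke–Petkantschin formula [12], $m$ independent uniform points have, in the coordinates $(\rho,b_1,\dots,b_m)$, a density proportional to
$$s^{m^2-2m-1}\operatorname{vol}\operatorname{conv}(b_1,\dots,b_m).$$
Each further column contributes the factor $s^d/h_i(\rho)$, which is bounded by the integrable function $1/h_i(0)$. Thus the conditioning event has probability of order $\varepsilon$, and the density of the shape has a positive limit as $\rho\downarrow0$. Theorems 1 and 2 and dominated convergence finish the proof. ■

Table 1 sets the fast exponent beside the regression estimates in Table 1 of [16]. We have run no new experiments.

**Table 1:** Estimates from [16] and the fast exponent

| size | $\hat\beta$ | 95% CI | $m/(2m-2)$ |
|---|---|---|---|
| $10\times50$ | 0.5597 | [0.5462, 0.5732] | 0.5556 |
| $100\times500$ | 0.5156 | [0.5104, 0.5207] | 0.5051 |
| $200\times1000$ | 0.5009 | [0.4880, 0.5137] | 0.5025 |

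The first interval contains the fast exponent and excludes $1/2$. The third contains both values, and the second lies slightly above both. This comparison is only suggestive, since [16] does not specify the distribution of its matrices and our theorems concern the limit $\rho\downarrow0$ with $m$ and $n$ fixed. For $m\ge4$ we have not determined the probabilities of the two exponents in Corollary 1.
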